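\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Counting Proof of Optimal Tolling for Multitype Traffic on Parallel Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vehicles with different levels of autonomy load a road differently, and selfish routing of such traffic can have many equilibria of very different quality. For parallel roads with affine latencies, Lazar and Pedarsani proved that some optimal routing has no cycle in the graph joining each vehicle type to the roads it uses, and that tolls built from this routing make it the only equilibrium. We give a short, self-contained proof. The main step is an edge count: if two equilibria differ, the best responses they share include as many edges as nodes on some set of roads and types, and so contain a cycle. The count does not need tolls large enough to close roads. It therefore replaces the sufficiently large toll of the original statement by an explicit threshold, and it also proves the same authors' later theorem on infinitesimally differentiated tolls.
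\end{abstract}

\section{INTRODUCTION}

Human drivers, driver-assistance systems and autonomous vehicles keep different headways, and the differences vary from road to road. Selfish routing of such traffic can settle in several equilibria, some far more costly than others. A planner therefore needs tolls which make an optimal routing an equilibrium and also remove the inefficient ones.

Lazar and Pedarsani \cite{lp2020} found such tolls for parallel roads with affine latencies and any number of vehicle types. Their result has two parts: an optimal routing with an acyclic road--type graph exists, and tolls computed from it leave no other equilibrium. They prove the first part with a Hessian computation and first-order optimality conditions. For the second, they confine each type to its assigned roads with a very large toll, trace a hypothetical deviation along two branches of the graph with a case distinction at each step, and compare the resulting chains of inequalities.

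We avoid tracing the deviation. Given two equilibria, we look only at the roads whose latency rises the most from one to the other. Each of these roads gains flow of some type, and a single identity shows that each such type loses flow on another of these roads. This gives one edge per road and one more per type, which is too many for an acyclic graph.

This note contributes the following.
\begin{enumerate}
\item A counting proof that the equilibrium is unique, preceded by a derivative-free proof that an acyclic optimal routing exists.
\item A condition on the tolls, supplied by the same proof, which covers both \cite[Theorem~2]{lp2020} and \cite[Theorem~5]{lp2021} with an explicit threshold.
\item Short arguments showing that neither acyclicity nor the strictness of this condition can be dropped.
\end{enumerate}

\textbf{Previous Work.}
Optimal tolls are classical for one vehicle type \cite{beckmann}, and for several types under a convexity assumption that generally fails in mixed autonomy \cite{dafermos}. With two types, Mehr and Horowitz \cite{mehr} treat networks in which the asymmetry between the types is the same on every road, and Lazar, Coogan and Pedarsani \cite{lcp2019} treat parallel roads without that restriction.

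The closest work besides \cite{lp2020} is its sequel \cite{lp2021}. Theorem~1 there shows, by a short variational argument, that fixed marginal cost tolls give every equilibrium the optimal social cost on any network with affine latencies. That result concerns different tolls and does not give uniqueness; two identical types on two identical roads retain a continuum of equilibria. Theorem~5 of \cite{lp2021} does give uniqueness, with tolls that differ between types by an arbitrarily small amount. Its proof uses three cases, several auxiliary lemmas and an iteratively built partition of the roads. We know of no other proofs of the theorem of \cite{lp2020}.

Several of our ingredients are borrowed. Shifting flow around a cycle is the standard step for the transportation problem \cite{dantzig}, and it is the shift used in \cite{lp2020}; we only shorten its analysis. Milchtaich \cite{milchtaich} studied the bipartite graph of best responses, and its lack of cycles, in connection with generic uniqueness of equilibrium. In his games congestion depends on the total mass choosing an action, whereas here each type has its own weight on each road. Comparing two equilibria by where congestion has risen \cite{orda,konishi}, finding cycles in their difference \cite{bhaskar}, and adding their equilibrium inequalities \cite{smith} are all familiar. What we add is the count in Lemma~\ref{lem:count} and its use for tolling. No cited result is needed in the proofs.

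\section{MODEL}

We use the model of \cite{lp2020}, with parallel roads $i\in[n]=\{1,\ldots,n\}$ and vehicle types $j\in[m]$. Type $j$ has demand $\bar f^j$. We take $\bar f^j>0$, since a type without demand has no flow and can be deleted.

\begin{definition}
A \emph{feasible routing} is an array $f=(f^j_i)$ of nonnegative numbers with $\sum_i f^j_i=\bar f^j$ for every type $j$.
\end{definition}

Write $f_i=(f^1_i,\ldots,f^m_i)$. The latency of road $i$ and the social cost are
\begin{equation*}
\ell_i(f_i)=a^0_i+\sum_j a^j_if^j_i\,,\qquad
J(f)=\sum_i\Big(\sum_j f^j_i\Big)\ell_i(f_i)\,,
\end{equation*}
with nonnegative coefficients. A feasible routing is \emph{optimal} if it minimizes $J$. One exists, as $J$ is continuous and the feasible set is compact.

\begin{assumption}\label{as:inc}
Each $\ell_i$ is strictly increasing in each of its arguments; that is, $a^j_i>0$ for all $i\in[n]$ and $j\in[m]$.
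\end{assumption}

Given fixed tolls $\tau^j_i\in\mathbb{R}$, the cost of road $i$ to type $j$ is
\begin{equation*}
c^j_i(f)=\ell_i(f_i)+\tau^j_i\,.
\end{equation*}

\begin{definition}\label{def:eq}
A feasible routing $f$ is an \emph{equilibrium} if $c^j_i(f)\le c^j_k(f)$ for all roads $k$ whenever $f^j_i>0$.
\end{definition}

We use two bipartite graphs whose nodes are the roads and the types. The \emph{flow graph} $G(f)$ has the edge $(i,j)$ when $f^j_i>0$. The \emph{best-response graph} $B(f)$ has the edge $(i,j)$ when $c^j_i(f)=\min_k c^j_k(f)$. Thus $f$ is an equilibrium exactly when $G(f)\subseteq B(f)$.

\section{TOLLING}\label{sec:toll}

This section contains the whole proof. We first choose the routing to be enforced and then show that the tolls enforce it.

\begin{theorem}[{\cite[Theorem~1]{lp2020}}]\label{thm:routing}
Some optimal routing has an acyclic flow graph.
\end{theorem}

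\begin{proof}
Take an optimal $f$ for which $G(f)$ has the fewest edges, and suppose $G(f)$ has a cycle. The cycle has even length; let $d$ be alternately $+1$ and $-1$ on its edges and $0$ elsewhere. Adding $td$ to $f$ changes neither the total flow of any type nor the total flow on any road, so
\begin{equation*}
J(f+td)=\sum_i\Big(\sum_j f^j_i\Big)\ell_i(f_i+td_i)
\end{equation*}
is affine in $t$. Replacing $d$ by $-d$ if necessary, it is nonincreasing. Increase $t$ from $0$ until the flow on some edge of the cycle first vanishes. The result is an optimal routing with fewer edges, a contradiction.
\end{proof}

The next lemma holds for arbitrary tolls.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:inc}, if $f$ and $g$ are distinct equilibria, then $B(f)\cap B(g)$ contains a cycle.
\end{lemma}

\begin{proof}
Put $\delta_i=\ell_i(g_i)-\ell_i(f_i)$. Among the roads with $g_i\ne f_i$, let $S$ be the set of those with the largest $\delta_i$. Exchanging $f$ and $g$ at the outset if necessary, we may assume that this largest value is nonnegative.

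Call $(i,j)$ a \emph{gain} if $g^j_i>f^j_i$ and a \emph{loss} if $g^j_i<f^j_i$. Every road $i\in S$ has a gain, since otherwise Assumption~\ref{as:inc} would give $\delta_i<0$. Let $T$ be the set of types with a gain on some road of $S$.

Take any gain $(i,j)$ with $i\in S$. The demand of type $j$ is fixed, so there is a loss $(k,j)$. We have
\begin{equation}\label{eq:key}
\delta_k-\delta_i=\big[c^j_k(g)-c^j_i(g)\big]+\big[c^j_i(f)-c^j_k(f)\big]\,.
\end{equation}
Both brackets are nonnegative by Definition~\ref{def:eq}, because $g^j_i>0$ and $f^j_k>0$. The left side is nonpositive, because $i\in S$ and $g_k\ne f_k$. Hence all three vanish. So $k\in S$, and $i$ and $k$ are cheapest roads for type $j$ under both $f$ and $g$.

On the nodes $S\cup T$, the graph $B(f)\cap B(g)$ therefore contains a gain at each road and a loss at each type. No edge is both, so these are $|S|+|T|$ distinct edges. A nonempty graph with at least as many edges as nodes contains a cycle.
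\end{proof}

It remains to observe that the tolls turn the flow graph into the best-response graph.

\begin{theorem}\label{thm:toll}
Let Assumption~\ref{as:inc} hold, let $f^*$ be a feasible routing with $G(f^*)$ acyclic, and let $\mu\in\mathbb{R}$. If the tolls satisfy
\begin{equation}\label{eq:tolls}
\begin{aligned}
\tau^j_i&=\mu-\ell_i(f^*_i) &&\text{when } f^{*j}_i>0\,,\\
\tau^j_i&>\mu-\ell_i(f^*_i) &&\text{when } f^{*j}_i=0\,,
\end{aligned}
\end{equation}
then $f^*$ is an equilibrium, and it is the only one.
\end{theorem}

\begin{proof}
The cost $c^j_i(f^*)$ equals $\mu$ on the edges of $G(f^*)$ and exceeds $\mu$ elsewhere. Every type uses some road, so $B(f^*)=G(f^*)$. Hence $f^*$ is an equilibrium and $B(f^*)$ is acyclic. By Lemma~\ref{lem:count} there is no other equilibrium.
\end{proof}

The tolls of \cite[Theorem~2]{lp2020} charge $\mu-\ell_i(f^*_i)$ when $f^{*j}_i>0$ and a constant $P$ otherwise. For every $\mu$, they satisfy \eqref{eq:tolls} as soon as
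\begin{equation}\label{eq:P}
P>\mu-\min_i\ell_i(f^*_i)\,.
\end{equation}
With $f^*$ taken from Theorem~\ref{thm:routing}, the unique equilibrium is optimal. This is the main result of \cite{lp2020} in full.

The tolls of \cite[Theorem~5]{lp2021} keep $P$ on the roads that are empty in $f^*$, and on the other roads replace it by $\mu-\ell_i(f^*_i)+\epsilon$ with any $\epsilon>0$. Given \eqref{eq:P}, these also satisfy \eqref{eq:tolls}, so that theorem follows with no further argument.

The affine form of the latencies was used only in Theorem~\ref{thm:routing}. Lemma~\ref{lem:count} and Theorem~\ref{thm:toll} hold, with the same proofs, for any latencies $\ell_i(f_i)$ that are strictly increasing in each argument.

\section{NECESSITY OF THE CONDITIONS}

We now check that Theorem~\ref{thm:toll} needs both acyclicity and the strict inequality in \eqref{eq:tolls}. Section~\ref{sec:toll} does not depend on these remarks.

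\noindent\textbf{Acyclicity.}
Suppose the latencies are affine, the tolls satisfy \eqref{eq:tolls}, and $G(f^*)$ has a cycle. If the connected component containing the cycle has $r$ roads and $s$ types, then it has at least $r+s$ edges. We seek $d$, supported on these edges, such that $\sum_i d^j_i=0$ for each of the $s$ types and $\sum_j a^j_id^j_i$ is the same on all $r$ roads. These are $r+s-1$ homogeneous linear equations, so they have a solution $d\ne0$.

For small $|t|$, the routing $f^*+td$ is feasible and has the same flow graph as $f^*$. Each type still has equal costs on the roads it uses and, by continuity, higher costs on the others. Hence there is a continuum of equilibria. Under Assumption~\ref{as:inc}, the tolls \eqref{eq:tolls} thus give a unique equilibrium if and only if $G(f^*)$ is acyclic.

\noindent\textbf{Strictness.}
We borrow a network from \cite{lp2020,lcp2019}. It has two types with unit demands and, for $\kappa>1$, the latencies
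\begin{equation*}
\ell_1=\kappa f^1_1+f^2_1\,,\qquad \ell_2=f^1_2+\kappa f^2_2\,.
\end{equation*}
Let $f^*$ send type $1$ to road $2$ and type $2$ to road $1$. Its flow graph is acyclic, both latencies are $1$, and $J(f^*)=2$. By \eqref{eq:P}, every $P>\mu-1$ makes $f^*$ the only equilibrium. At $P=\mu-1$ all tolls coincide. The reversed routing, with latency $\kappa$ on both roads, is then also an equilibrium, and its social cost is $2\kappa$.

\section{NUMERICAL EXAMPLE}

To show the size of the threshold \eqref{eq:P}, we return to the three-road example of \cite{lp2020}. The demands are $(3,2,3)$ and
\begin{align*}
\ell_1&=1+3f^1_1+f^2_1+f^3_1\,,\\
\ell_2&=2+f^1_2+4f^2_2+2f^3_2\,,\\
\ell_3&=1+2f^1_3+f^2_3+3f^3_3\,.
\end{align*}
Table~\ref{tab:ex} lists the optimal routing reported there, in exact fractions, with the latencies recomputed from these formulas. Its social cost is $395/12\approx32.9$. For $\mu=5$, the types assigned to roads $1$, $2$ and $3$ pay $1$, $1/6$ and $5/3$ respectively, and any $P>5/3$ suffices. The table shows the costs for $P=2$. The cheapest entries for each type, in bold, are exactly the edges of $G(f^*)$. They contain no cycle, so the equilibrium is unique.

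\begin{table}[h]
\caption{Flows, Latencies and Costs for $\mu=5$, $P=2$}
\label{tab:ex}
\centering
\begin{tabular}{cccccccc}
\toprule
Road & $f^{*1}$ & $f^{*2}$ & $f^{*3}$ & $\ell$ & $c^1$ & $c^2$ & $c^3$\\
\midrule
1 & $0$ & $0$ & $3$ & $4$ & $6$ & $6$ & $\mathbf{5}$\\
2 & $17/6$ & $0$ & $0$ & $29/6$ & $\mathbf{5}$ & $41/6$ & $41/6$\\
3 & $1/6$ & $2$ & $0$ & $10/3$ & $\mathbf{5}$ & $\mathbf{5}$ & $16/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

The tolling theorem of Lazar and Pedarsani follows from two facts. The social cost is affine once the road totals are fixed, so an optimal routing needs no cycle. Two distinct equilibria share a cycle of best responses, so tolls that make the best-response graph of one equilibrium acyclic leave no other. The count uses the parallel structure in \eqref{eq:key}, where a type can trade any one road for any other, and we have not extended it to networks in which routes overlap.

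\end{document}
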